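# Aligned Batch Effects Reveal Weak Factors: Sharp Rates Below the PCA Detectability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ observations of dimension $p\asymp N$, principal component analysis (PCA) misses factors of strength below $\sqrt{p/N}$. Weighted hybrid PCA treats batch effects as an obstacle to reaching this threshold. We show that batch effects that overlap the loadings allow one to go far below it, and we determine how far. Assume fixed numbers of batches and factors, bounded strengths and batch effects, no strength near $\sqrt{p/N}$, and labels for a positive fraction of the observations. Let $\eta$ be the smallest eigenvalue of a Krylov Gramian formed from the batch means and the weak factors. If $\sqrt N\eta\to\infty$, then under finite fourth moments a polynomial-time procedure finds the number of factors and estimates their strengths with error $O_p(1/(\sqrt N\eta))$. In the Gaussian model with unknown orientation, two-point lower bounds show that neither the condition nor the rate can be improved at any such parameter sequence with a weak factor, even if all labels are known. Suppose that $r$ weak factors have strengths equal to distinct fixed multiples of $\tau$ and a fixed generic overlap with $K$ batch means. The threshold for counting them is then

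$$\tau\asymp N^{-1/(4\lceil r/(K-1)\rceil-2)}.$$

The lower bounds follow from a necessary and sufficient condition for two rotation-averaged Gaussian models with only weak factors to be mutually contiguous.

## 1 Introduction

The number of factors in high-dimensional data is usually found by counting the sample eigenvalues that leave the spectral bulk. When $p/N\to y$, a factor produces such an eigenvalue only if its strength exceeds $\sqrt y$ (Baik et al., 2005; Paul, 2007). We call factors above this level *strong* and factors below it *weak*. This paper asks when weak factors can be counted if the data come from several batches.

We use the model of Anonymous (2027):

$$x_i=\mu_{g_i}+Uf_i+z_i,\qquad i=1,\dots,N. \tag{1}$$

The membership $g_i$ equals $k\in\{1,\dots,K\}$ with probability $\pi_k$, and it is revealed for $m$ randomly chosen observations. The matrix $U=(u_1,\dots,u_r)$ has orthonormal columns. The scores $f_i$ have covariance $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$, and the noise $z_i$ has covariance $I_p$. With $\bar\mu=\sum_k\pi_k\mu_k$, put

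$$B=U\Theta U^\top,\qquad M=\big(\sqrt{\pi_1}(\mu_1-\bar\mu),\dots,\sqrt{\pi_K}(\mu_K-\bar\mu)\big).$$

The within-batch covariance is $I_p+B$, and the between-batch covariance is $\Sigma_\mu=MM^\top$.

Weighted hybrid PCA averages the labeled and unlabeled sample covariances with a weight $\alpha$ that keeps $\Sigma_\mu$ from creating outliers. Theorem 3 of Anonymous (2027) shows that it recovers $r$ when $\theta_r$ exceeds a detectability threshold $\vartheta_\alpha$, whatever the angle between the batch means and the loadings. The selected weight minimizes $\vartheta_\alpha$ among safe weights, but $\vartheta_\alpha\ge\sqrt y$ for every weight.

The batch means carry information that this procedure does not use. Consider the *batch moments*

$$M^\top B^kM=\sum_{a=1}^r\theta_a^k\,(M^\top u_a)(M^\top u_a)^\top,\qquad k\ge1. \tag{2}$$

They are the moments of a matrix-valued measure with atoms at the factor strengths. Each can be estimated with error $O_p(N^{-1/2})$, however weak the factors are. The number of factors can therefore be read from the rank of a Hankel matrix, provided its smallest nonzero eigenvalue is large compared with $N^{-1/2}$.

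The harder question is whether the full data allow more than these few moments do. A second-moment comparison with a factor-free model cannot answer it, because models with $r$ and $r-1$ weak factors may both be easy to distinguish from that model. We compare the two models directly, by bidiagonalizing the data starting from the batch indicators. Below $\sqrt y$, every two steps contract the difference between their moment generating functions. After $O(\log N)$ steps, what remains is contiguous to pure noise.

The closest earlier lower bound is that of Onatski et al. (2014), who proved that a single Gaussian population with weak spikes is mutually contiguous with white noise. This corresponds to $M=0$ in our Theorem 2. Bykhovskaya et al. (2025) give inference for factor strengths from the leading eigenvalues on both sides of the transition. Lettau & Pelger (2020) showed that nonzero factor means can lower the threshold of a modified PCA, and He et al. (2025) strengthen weak factors with auxiliary datasets. Li et al. (2026) treat randomly oriented mean shifts as contamination. To our knowledge, none of these works determines when factors of vanishing strength can be counted.

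Several of our tools are borrowed. The estimator combines the Hankel realization method of Ho & Kalman (1966) with moment estimates built from disjoint samples, as in Kong & Valiant (2018). Hankel matrices were used to estimate the order of a mixture by Dacunha-Castelle & Gassiat (1997). Exponents of the form $1/(4\ell-2)$ also arise from moment matching in mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020). Bidiagonal and band models of Gaussian matrices appear in Dumitriu & Edelman (2002) and Bloemendal & Virág (2016). The latter start the reduction at the spikes, whereas ours must start at observable directions.

Our results are expressed through one number $\eta$, defined in (5). Theorem 1 counts the factors when $\sqrt N\eta\to\infty$ and estimates their strengths. Theorem 2 characterizes contiguity for Gaussian models with weak factors, and Theorem 3 deduces matching lower bounds. Section 4 evaluates $\eta$. For three weak factors of a common order with a fixed generic overlap, the threshold is $N^{-1/10}$ with two batches, $N^{-1/6}$ with three, and $N^{-1/2}$ with four or more.

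**Notation.** Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order, and $\sigma_{\min}$ is the least singular value. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ do not depend on $N$. Two sequences of laws are *mutually contiguous* if any events whose probabilities tend to zero under one also do so under the other.

## 2 Hankel factor counting

The procedure takes an upper bound $R\ge r$, a small fraction $\delta>0$, and a slowly diverging sequence $\omega_N$. Write $s=R+K$. The steps are listed first and then defined.

**Algorithm 1** Hankel factor counting

1. Reserve the first $\lfloor\delta N\rfloor$ labeled observations and compute $\widehat B_1,\dots,\widehat B_{2R}$ from them.
2. Compute $T=(\widehat M,\widehat V)$ from the observations not used in these matrices.
3. Form the block Hankel matrices in (3).
4. Return $\widehat r$ and $\widehat\theta_1,\dots,\widehat\theta_{\widehat r}$ from (4).

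Pair the reserved observations within batches. Each pair $(x,x')$ gives a difference $v=(x-x')/\sqrt2$ with mean zero and covariance $I_p+B$. Take $2R$ disjoint folds of $n_0=\lfloor\delta N/(5R)\rfloor$ differences, and set

$$\widehat B_j=\frac1{n_0}\sum_{v\in\text{fold }j}vv^\top-I_p .$$

At least $\delta N/5-1$ reserved observations are left over. Let $x_\circ$ be their mean.

The $k$th column of $\widehat M$ is $\sqrt{\widehat\pi_k}(\bar x_k-\bar x)$. Here the batch proportions, batch means and overall mean are those of the unreserved labeled observations. The columns of $\widehat V$ are the top $s$ orthonormal eigenvectors of $\sum_i(x_i-x_\circ)(x_i-x_\circ)^\top$, summed over all unreserved observations, labeled or not. The block $\widehat V$ captures the strong factors, which need not overlap the batch means.

Let $\widehat H_k$ be the symmetric part of $T^\top\widehat B_1\cdots\widehat B_kT$, and define

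$$\widehat{\mathcal H}=(\widehat H_{i+j+1})_{0\le i,j<R},\qquad \widehat{\mathcal H}^+=(\widehat H_{i+j+2})_{0\le i,j<R}. \tag{3}$$

The estimates are

$$\widehat r=\#\{j:\lambda_j(\widehat{\mathcal H})>\omega_N/\sqrt N\},\qquad \widehat\theta_a=\lambda_a\big(\widehat\Lambda^{-1/2}\widehat Q^\top\widehat{\mathcal H}^+\widehat Q\widehat\Lambda^{-1/2}\big), \tag{4}$$

where $\widehat\Lambda$ and $\widehat Q$ hold the top $\widehat r$ eigenvalues and eigenvectors of $\widehat{\mathcal H}$.

## 3 Theoretical guarantees

**Assumption 1.** *The integers $K\ge2$ and $r\le R$ and the proportions $\pi_k>0$ are fixed. Moreover, $p/N\to y\in(0,\infty)$ and $m/N\to\beta\in(0,1]$.*

**Assumption 2.** *The observations are i.i.d. Memberships, scores, noise and the labeled set are independent of one another. The vector $\Theta^{-1/2}f_i$ has a fixed law with mean zero, identity covariance and finite fourth moments. The entries of $z_i$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.*

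The *Gaussian model* is the case in which both laws are standard normal.

**Assumption 3.** *The strengths $\theta_1\ge\dots\ge\theta_r>0$, loadings and intercepts may depend on $N$. They satisfy $\theta_1+\|M\|=O(1)$, and $|\theta_a-\sqrt y|\ge\epsilon$ for all $a$ and a fixed $\epsilon\in(0,\sqrt y)$. The number $r_-$ of weak factors is fixed.*

Strengths may thus tend to zero, approach each other or coincide. Let $(U_-,\Theta_-)$ and $(U_+,\Theta_+)$ collect the weak and the strong factors. Define the *visibility* of the weak factors by

$$\eta=\min_{\|w\|=1}\sum_{j=0}^{R-1}\big\|M^\top U_-\Theta_-^{j+1/2}w\big\|^2, \tag{5}$$

with $\eta=1$ if $r_-=0$. Under Assumption 3, $\eta=O(1)$.

**Theorem 1.** *Let Assumptions 1–3 hold. Fix $\delta\in(0,\beta)$ with $\sqrt{y/(1-\delta)}<\sqrt y+\epsilon$, and let $\omega_N\to\infty$. Then $\mathbb P(\widehat r\le r)\to1$. If also $\sqrt N\eta/\omega_N\to\infty$, then $\mathbb P(\widehat r=r)\to1$ and*

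$$\max_a|\widehat\theta_a-\theta_a|=O_p\Big(\frac1{\sqrt N\eta}\Big).$$

**Remark 1.** A suitable $\omega_N$ exists whenever $\sqrt N\eta\to\infty$. A fixed choice such as $\log\log N$ needs no knowledge of $\eta$. It costs that factor in the condition and nothing in the rate.

For the lower bounds, we reveal all memberships and take $\bar\mu=0$ to be known. Let $\mathbb P_{M,B}$ be the law of $(x_i,g_i)_{i\le N}$ in the Gaussian model with parameter $(OM,OBO^\top)$, where $O$ is an unobserved Haar orthogonal matrix. Rotation preserves $r$, $\Theta$ and $\eta$, so a lower bound under $\mathbb P_{M,B}$ is a minimax lower bound over orientations. For procedures invariant under rotations and translations, it applies at $(M,B)$ itself. Algorithm 1 and weighted hybrid PCA count factors in this invariant way.

**Theorem 2.** *Under Assumption 1, let $(M,B)$ and $(\widetilde M,\widetilde B)$ be two parameter sequences. Suppose that $M,\widetilde M$ have bounded norm, and that $B,\widetilde B$ have rank at most $R$ and norm at most $\sqrt y-\epsilon$. Then $\mathbb P_{M,B}$ and $\mathbb P_{\widetilde M,\widetilde B}$ are mutually contiguous if and only if*

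$$\max_{0\le k\le2R}\big\|M^\top B^kM-\widetilde M^\top\widetilde B^k\widetilde M\big\|=O(N^{-1/2}). \tag{6}$$

**Theorem 3.** *Let Assumptions 1 and 3 hold with $r_-\ge1$.*

*(a) If $\sqrt N\eta=O(1)$, there is $\widetilde B$ with $r-1$ factors such that $\mathbb P_{M,B}$ and $\mathbb P_{M,\widetilde B}$ are mutually contiguous. Its strong factors are those of $B$, and its weak strengths interlace those of $B$. Hence any estimator $\check r$ with $\mathbb P_{M,\widetilde B}(\check r\le r-1)\to1$ has $\mathbb P_{M,B}(\check r=r)\to0$.*

*(b) If $\sqrt N\eta\to\infty$, there is $\widetilde B$ with $r$ factors and visibility $(1+o(1))\eta$ such that $\mathbb P_{M,B}$ and $\mathbb P_{M,\widetilde B}$ are mutually contiguous and*

$$\operatorname{tr}\widetilde B-\operatorname{tr}B=\frac1{\sqrt N\eta}.$$

*Hence no estimator of the strengths has maximum error $o_p(1/(\sqrt N\eta))$ under both laws.*

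**Remark 2.** Theorems 1 and 3 match at every parameter sequence with a weak factor, and not only at a least favorable one. Among procedures that asymptotically never overcount, finding $r$ in the Gaussian model is possible exactly when $\sqrt N\eta\to\infty$. We use "counting is possible" in this sense below. Any positive fraction of labels gives the same condition and rate as complete labeling.

## 4 Examples

**Proposition 1.** *Let Assumptions 1 and 3 hold with $r_-\ge1$.*

*(a) If the weak strengths are fixed and distinct, then $\eta\asymp\min_{a\text{ weak}}u_a^\top\Sigma_\mu u_a$.*

*(b) Let $\Theta_-=\theta_0I+\tau\Lambda$ and $U_-^\top M=\rho\Psi$, where $\tau\downarrow0$ and $0<\rho\le1$. Here $\theta_0\in[0,\sqrt y)$ is fixed, $\Lambda$ is a fixed diagonal matrix with distinct positive entries, and $\Psi$ is fixed with no zero row. Let $\ell$ be the least integer for which $(\Psi,\Lambda\Psi,\dots,\Lambda^{\ell-1}\Psi)$ has rank $r_-$. Then*

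$$\eta\asymp\rho^2(\theta_0+\tau)\,\tau^{2\ell-2}.$$

*Moreover, $\lceil r_-/(K-1)\rceil\le\ell\le r_-$. The lower value holds for Lebesgue-almost every $\Psi$ whose rows are orthogonal to $(\sqrt{\pi_k})_{k\le K}$, a constraint that every overlap matrix satisfies.*

### 4.1 Fixed strengths

Anonymous (2027) takes the strengths to be fixed and distinct. If none equals $\sqrt y$, counting is possible exactly when $\sqrt N\,u_a^\top\Sigma_\mu u_a\to\infty$ for each weak factor. This puts no lower limit on the strengths. It is even compatible with that paper's orthogonality condition $\|UU^\top\Sigma_\mu\|=o(1/\log p)$: take $\|M^\top u_a\|=N^{-1/5}$ for all $a$.

Uniformly random batch directions instead give $u_a^\top\Sigma_\mu u_a=O_p(1/p)$. For overlaps this small, Theorem 3 shows that weak factors cannot be counted.

### 4.2 Vanishing and nearly equal strengths

Take $\rho=1$ and a generic $\Psi$, so that $\ell=\lceil r_-/(K-1)\rceil$. Theorems 1 and 3 give the following sharp orders.

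| Weak strengths | Counting is possible if and only if | Optimal error for the strengths |
|---|---|---|
| $\tau\Lambda$ | $\tau N^{1/(4\ell-2)}\to\infty$ | $N^{-1/2}\tau^{1-2\ell}$ |
| $\theta_0I+\tau\Lambda$, with $\theta_0>0$ and $\ell\ge2$ | $\tau N^{1/(4\ell-4)}\to\infty$ | $N^{-1/2}\tau^{2-2\ell}$ |

Two batches therefore suffice to count any fixed number of polynomially weak factors, with threshold $N^{-1/(4r_--2)}$. Further batches improve the exponent in steps, and the threshold reaches $N^{-1/2}$ once $K>r_-$.

## 5 Conclusion

The threshold $\sqrt y$ is not the statistical limit for counting factors in the model of weighted hybrid PCA. Under Assumptions 1–3 with Gaussian data, the limit is $\sqrt N\eta\to\infty$, and the same quantity gives the optimal rate for the strengths when weak factors are present. These results determine rates, not limiting error probabilities, and they concern the number and strengths of the factors, not the loading space. They do not cover $m=o(N)$ or strengths converging to $\sqrt y$.

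## Reproducibility statement

The paper is theoretical and reports no experiments. Section 2 specifies the procedure, and Appendix A contains the proofs.

## References

Anonymous. Weighted hybrid PCA: Learning shared structure under batch effects. Submitted to *ICLR*, 2027.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 2005.

A. Bloemendal and B. Virág. Limits of spiked random matrices II. *Annals of Probability*, 44, 2016.

A. Bykhovskaya, V. Gorin, and S. Sodin. How weak are weak factors? Uniform inference for signal strength in signal plus noise models. arXiv:2507.18554, 2025.

D. Dacunha-Castelle and E. Gassiat. The estimation of the order of a mixture model. *Bernoulli*, 3, 1997.

X. Ding. High dimensional deformed rectangular matrices with applications in matrix denoising. *Bernoulli*, 26, 2020. arXiv:1702.06975.

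I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *Journal of Mathematical Physics*, 43, 2002.

Y. He, D. Liu, Y. Sun, and Y. Wang. TransPCA for large-dimensional factor analysis with weak factors: Power enhancement via knowledge transfer. arXiv:2503.08397, 2025.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 1966.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

M. Lettau and M. Pelger. Estimating latent asset-pricing factors. *Journal of Econometrics*, 218, 2020.

M. Li, Z. Li, and J. Yao. Mean-shift PCA by knockoff mean. *ICML*, 2026.

A. Onatski, M. J. Moreira, and M. Hallin. Signal detection in high dimension: The multispiked case. *Annals of Statistics*, 42, 2014.

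D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17, 2007.

M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

J. A. Tropp. A comparison principle for functions of a uniformly random subspace. *Probability Theory and Related Fields*, 153, 2012.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 78, 1988.

## A Proofs for Hankel factor counting

In Lemmas 1 and 2, independence between parts of the sample is understood conditionally on the memberships and the labeled set.

**Lemma 1.** *Under Assumptions 1 and 2, suppose $\|B\|=O(1)$. Let $T_1,T_2$ have a fixed number of columns and norm $O_p(1)$, and be jointly independent of the folds. Then, for $k\le2R$,*

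$$T_1^\top(\widehat B_1\cdots\widehat B_k-B^k)T_2=O_p(N^{-1/2}).$$

*Proof of Lemma 1.* The differences $v$ are i.i.d. and satisfy $\mathbb E(a^\top v)^4\le C\|a\|^4$. Hence, for deterministic vectors $a,b$,

$$\mathbb E\{a^\top(\widehat B_j-B)b\}^2\le C\|a\|^2\|b\|^2/n_0 .$$

Summing over an orthonormal basis of vectors $a$ gives $\mathbb E\|\widehat B_jb\|^2\le C\|b\|^2$, since $p\asymp n_0$. By independence of the folds, $\|\widehat B_{j+1}\cdots\widehat B_kT_2\|=O_p(1)$. Now write

$$\widehat B_1\cdots\widehat B_k-B^k=\sum_{j=1}^kB^{j-1}(\widehat B_j-B)\widehat B_{j+1}\cdots\widehat B_k ,$$

and apply the first bound to the $j$th term, conditionally on everything outside fold $j$. □

**Lemma 2.** *Under Assumptions 1–3, with $\delta$ as in Theorem 1 and at least one strong factor, $1/\sigma_{\min}(\widehat V^\top U_+)=O_p(1)$.*

*Proof of Lemma 2.* Let $N_0$ be the number of unreserved observations, so that $p/N_0\to y_0=y/(1-\delta)$. Put $\psi(x)=(x-\sqrt{y_0})_+^2/x$ and $\psi(0)=0$. This function is convex and nondecreasing.

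We use the following consequence of Ding (2020, Theorem 2.2). Let $Y=S+Z/\sqrt{N_0}$, where $Z$ is $p\times N_0$ with i.i.d. standardized entries having all moments. Let $S$ be deterministic of rank $s$, with fixed distinct nonzero singular values. Then

$$\lambda_j(YY^\top)=(1+\sqrt{y_0})^2+\psi(\lambda_j(SS^\top))+o_p(1),\qquad j\le s. \tag{7}$$

This extends to entries with four moments and to any $S$ of bounded norm and rank at most $s$. Indeed, pass to a subsequence along which the singular values converge, and perturb them to fixed distinct positive values. Then truncate and restandardize the entries of $Z$. Both operations change $Y$ by an arbitrarily small amount in norm. For the second, this holds because a centered i.i.d. matrix with variance $\sigma^2$ and finite fourth moment has norm $\{\sigma(1+\sqrt{y_0})+o_p(1)\}\sqrt{N_0}$ (Yin et al., 1988).

Now let $Y$ have columns $(x_i-x_\circ)/\sqrt{N_0}$. Its signal $S$ has columns $(\mu_{g_i}-x_\circ+Uf_i)/\sqrt{N_0}$. Thus $S$ is independent of $Z$, has rank at most $s$, and has norm $O_p(1)$.

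Fix $\theta'\in(\sqrt{y_0},\sqrt y+\epsilon)$. The quantity $u^\top SS^\top u$ is at least the pooled within-batch variance of the $u^\top Uf_i$. With probability tending to one, it therefore exceeds $\theta'$ for all unit $u\in\operatorname{span}(U_+)$. By conditioning, we may assume that $S$ is deterministic, has this property, and satisfies $\|S\|\le C$.

For such a vector $u$, let $P=I-uu^\top$ and $Y_u=Y-uu^\top S$. Write $\Phi(Y)^2=\sum_{j\le s}\lambda_j(YY^\top)$. By (7),

$$\Phi(Y)^2-\Phi(Y_u)^2=\operatorname{tr}\psi(SS^\top)-\operatorname{tr}\psi(PSS^\top P)+o_p(1)\ge\psi(\theta')+o_p(1).$$

The inequality is Jensen's, applied to the diagonal of $SS^\top$ in an eigenbasis of $PSS^\top P$ that contains $u$. On the other hand,

$$\Phi(Y)=\|\widehat V^\top Y\|_F\le\Phi(Y_u)+\|S\|\,\|\widehat V^\top u\|.$$

Hence $\|\widehat V^\top u\|\ge c$ with probability tending to one, where $c$ does not depend on $u$. A finite $c/2$-net of the unit sphere of $\operatorname{span}(U_+)$ completes the proof. □

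*Proof of Theorem 1.* The sample means and proportions satisfy

$$\|\widehat M\|=O_p(1),\qquad a^\top(\widehat M-M)=O_p(N^{-1/2}\|a\|) \tag{8}$$

for any vector $a$ independent of $\widehat M$. Define

$$\mathcal K=(\Theta^{1/2}U^\top T,\ \Theta^{3/2}U^\top T,\dots,\Theta^{R-1/2}U^\top T).$$

Lemma 1 gives

$$\widehat{\mathcal H}=\mathcal K^\top\mathcal K+O_p(N^{-1/2}),\qquad \widehat{\mathcal H}^+=\mathcal K^\top\Theta\mathcal K+O_p(N^{-1/2}). \tag{9}$$

Since $\mathcal K$ has $r$ rows, $\lambda_{r+1}(\widehat{\mathcal H})=O_p(N^{-1/2})$. This proves the first claim.

We next bound $\mathcal K$ from below. By Cayley–Hamilton, $\Theta^R$ is a combination of lower powers with bounded coefficients. Thus $\|\mathcal K^\top\Theta w\|\le C\|\mathcal K^\top w\|$ for all $w\in\mathbb R^r$.

Split $w=w_++w_-$ into its strong and weak coordinates. The characteristic polynomials of $\Theta_+$ and $\Theta_-$ have bounded coefficients, and their resultant is bounded away from zero. By Bézout's identity, the maps $w\mapsto w_\pm$ are polynomials in $\Theta$ with bounded degree and coefficients. Therefore $\|\mathcal K^\top w_\pm\|\le C\|\mathcal K^\top w\|$.

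The block $\widehat V$ gives the first bound below, and the block $\widehat M$ together with (8) gives the second:

$$\|\mathcal K^\top w_+\|\ge y^{1/4}\sigma_{\min}(\widehat V^\top U_+)\|w_+\|,\qquad \|\mathcal K^\top w_-\|\ge\{\sqrt\eta-O_p(N^{-1/2})\}\|w_-\|.$$

Suppose $\sqrt N\eta/\omega_N\to\infty$. Lemma 2 and $\eta=O(1)$ then yield $1/\lambda_r(\mathcal K^\top\mathcal K)=O_p(1/\eta)$. By (9), $\mathbb P(\widehat r=r)\to1$ and $\|\widehat\Lambda^{-1}\|=O_p(1/\eta)$.

On the event $\widehat r=r$, the matrix $X=\mathcal K\widehat Q\widehat\Lambda^{-1/2}$ is square. With $h=1/(\sqrt N\eta)$, (9) gives $X^\top X=I_r+O_p(h)$. It also shows that the matrix in (4) equals $X^\top\Theta X+O_p(h)$. Since $X$ is within $O_p(h)$ of an orthogonal matrix, Weyl's inequality gives the rate. □

The proof of Theorem 2 uses a family of auxiliary laws. A *state* is a pair $(b,D)$ with $b\in\mathbb R^{s\times K}$ and $D\in\mathbb R^{s\times s}$ positive semidefinite. For $d,d'\ge s$, pad $b$ with zeros to size $d\times K$ and $D^{1/2}$ to size $d\times d'$. Place them side by side to form $S=(b,D^{1/2})$. Let $\mathsf E_{d,d'}(b,D)$ be the law of

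$$O\,(S+Z/\sqrt N)\operatorname{diag}(I_K,O'), \tag{10}$$

where $Z$ is standard Gaussian and $O,O'$ are Haar of orders $d,d'$, all independent. The law is unchanged if the rotations act on $S$ only. It is also unchanged if the second block of $S$ is replaced by any $d\times d'$ matrix with the same row Gram matrix.

**Lemma 3.** *Let $d,d'\ge2s$. Let $\Xi\in\mathbb R^{s\times K}$ be standard Gaussian, and let $W$ be an independent $K\times K$ standard Wishart matrix with $d-s$ degrees of freedom. Set*

$$a=b+\Xi/\sqrt N,\qquad L=(a^\top a+W/N)^{1/2},$$

$$b^+=D^{1/2}aL^{-1},\qquad D^+=D-b^+b^{+\top}. \tag{11}$$

*Given $(\Xi,W)$, draw $Y^+$ from $\mathsf E_{d',d-K}(b^+,D^+)$. There is a Markov kernel, not depending on $(b,D)$, that maps the law of $(L,Y^+)$ to $\mathsf E_{d,d'}(b,D)$.*

*Proof of Lemma 3.* Write $S+Z/\sqrt N=(Y_1,Y_2)$, where $Y_1$ has $K$ columns. Realize $a$ as the first $s$ rows of $Y_1$, and $W/N$ as the column Gram matrix of the remaining rows. Then $Y_1^\top Y_1=L^2$. Complete $Y_1L^{-1}$ to an orthogonal matrix $Q$ that depends only on $Y_1$.

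Given $Y_1$, the $d'\times d$ matrix $Y_2^\top Q$ is a deterministic signal plus i.i.d. Gaussian noise of variance $1/N$. Up to padding, the first $K$ columns of this signal are $b^+$, and the others have row Gram matrix $D^+$. In particular, $D^+\succeq0$. We may therefore take

$$Y^+=O_1Y_2^\top Q\operatorname{diag}(I_K,O_2)$$

with independent Haar matrices $O_1,O_2$. Then

$$\left(\begin{pmatrix}L\\0\end{pmatrix},\ Y^{+\top}\right)=\operatorname{diag}(I_K,O_2^\top)\,Q^\top\,(Y_1,Y_2)\operatorname{diag}(I_K,O_1^\top).$$

The kernel forms the left side and applies fresh rotations as in (10). By invariance of Haar measure, the result has law $\mathsf E_{d,d'}(b,D)$. □

**Lemma 4.** *Let $d,d'\asymp N$ with $dd'/N^2\to y$, and fix $\bar\theta\in(0,\sqrt y)$. For any sequence of states with $\|b\|\le N^{-1/3}$ and $\|D\|\le\bar\theta$, the laws $\mathsf E_{d,d'}(b,D)$ and $\mathsf E_{d,d'}(0,0)$ are mutually contiguous.*

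*Proof of Lemma 4.* Let $S_1,S_2$ be independent copies of the rotated signal, and put $\kappa=N\langle S_1,S_2\rangle$. The likelihood ratio at $Z/\sqrt N$ is

$$\mathcal L(Z)=\mathbb E_{S_1}\exp\big(\sqrt N\langle Z,S_1\rangle-N\|S_1\|_F^2/2\big).$$

For standard Gaussian $Z$, we have $\mathbb E\mathcal L^2=\mathbb Ee^\kappa$ and $\mathbb E\|\nabla\mathcal L\|_F^2=\mathbb E\kappa e^\kappa$. In law,

$$\kappa=N\operatorname{tr}\{O_s(bb^\top+D^{1/2}O_s'D^{1/2})\},$$

where $O_s,O'_s$ are the $s\times s$ corners of $O,O'$.

We compare the corners with Gaussian matrices, as in Tropp (2012). The polar factor of a $d\times s$ standard Gaussian matrix is a uniform frame. The conditional mean of the matrix given this frame is $c_d$ times the frame, where $c_d^2/d\to1$. Fix $t\in(1,\sqrt y/\bar\theta)$, and put $t_N=tN/(c_dc_{d'})\to t/\sqrt y$. With independent standard Gaussian $s\times s$ matrices $\Xi,\Xi'$, Jensen's inequality gives

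$$\mathbb Ee^{t\kappa}\le\mathbb E\exp\big(t_N\operatorname{tr}\{\Xi(c_{d'}bb^\top+D^{1/2}\Xi'D^{1/2})\}\big)\le\mathbb E\exp\Big\{\frac{t_N^2}2\big(o(1)+\bar\theta\|\Xi'\|_F\big)^2\Big\}.$$

This is bounded for large $N$, because $t\bar\theta/\sqrt y<1$. Hence $\mathbb E\mathcal L^2+\mathbb E\|\nabla\mathcal L\|_F^2\le C$. The Cauchy–Schwarz inequality gives one direction of contiguity.

For the other direction, we follow the lower-tail argument of Talagrand (2011, Section 2.2). By the Paley–Zygmund and Markov inequalities, there is a constant $C_1$ such that

$$\mathcal A=\{\mathcal L\ge1/2,\ \|\nabla\log\mathcal L\|_F\le C_1\}$$

has Gaussian measure at least $c$. Since $\log\mathcal L$ is convex,

$$\log\mathcal L(Z)\ge-\log2-C_1\operatorname{dist}(Z,\mathcal A).$$

Gaussian concentration makes this distance $O_p(1)$. Thus $1/\mathcal L=O_p(1)$ under pure noise, which is the reverse contiguity. □

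*Proof of Theorem 2.* For necessity, compute $\widehat M$ and $\widehat M'$ on two halves of the unreserved sample. Lemma 1 and (8) show that $\widehat M'^\top\widehat B_1\cdots\widehat B_k\widehat M$ estimates $M^\top B^kM$ with error $O_p(N^{-1/2})$ for $0\le k\le2R$. If (6) fails, these statistics separate the two laws along a subsequence. Now assume (6).

**Step 1: constants and initial states.** Choose $\sqrt y-\epsilon<\bar\theta<\zeta<\sqrt y$. Choose $0<\nu_0<y$ and $0<\nu_1<1$ with $\nu_0\nu_1>\zeta^2$, and set $\nu_{j+2}=\nu_j$. With $q=\{\zeta^2/(\nu_0\nu_1)\}^{1/4}<1$,

$$\prod_{l=i}^{j-1}\frac\zeta{\nu_l}\le Cq^{2(j-i)}. \tag{12}$$

Put $J=\lceil\log N/\log(1/q)\rceil$, $d_0=p$, $d_1=N-K$ and $d_{j+2}=d_j-K$.

The batch sizes $N_k$ are all positive with probability tending to one, and we restrict to this event. Multiply the $p\times N$ data matrix by $N^{-1/2}$, and on the right by an orthogonal matrix whose first $K$ columns are the normalized batch indicators. Write $B=AA^\top$ with $A\in\mathbb R^{p\times R}$. Before the Haar rotation, the signal becomes

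$$\Big(M\operatorname{diag}\big(\sqrt{N_k/(N\pi_k)}\big)+AF_1/\sqrt N,\ \ AF_2/\sqrt N\Big),$$

where $F=(F_1,F_2)$ is standard Gaussian.

The law of $F_2$ is invariant under right rotations. So, given the memberships, $F_1$ and $F_2F_2^\top$, the transformed data have law $\mathsf E_{d_0,d_1}(b_0,D_0)$. In coordinates on an $s$-dimensional space containing the columns of $M$ and $A$,

$$b_0=M+O_p(N^{-1/2}),\qquad D_0=B+O_p(N^{-1/2}).$$

Define $(\widetilde b_0,\widetilde D_0)$ in the same way, from the same memberships and the same $F$.

To a state with $\|D\|\le\bar\theta$, attach the generating function $G(z)=b^\top(I-zD)^{-1}b$. For a matrix power series, use the norm

$$\Big\|\sum_kz^kC_k\Big\|_*^2=\sum_k\zeta^{-2k}\|C_k\|_F^2.$$

The right side is the mean of the squared Frobenius norm of the series over the circle $|z|=1/\zeta$.

We claim that $\|G_0-\widetilde G_0\|_*=O_p(N^{-1/2})$. Let $\chi(z)=\det(I-zB)\det(I-z\widetilde B)$. Then

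$$\chi(z)\big\{M^\top(I-zB)^{-1}M-\widetilde M^\top(I-z\widetilde B)^{-1}\widetilde M\big\}$$

is a polynomial of degree at most $2R$. Its coefficients are bounded linear combinations of the differences in (6). On the circle, $|\chi|\ge(1-\bar\theta/\zeta)^{2R}$, so the expression in braces is $O(N^{-1/2})$ there. Passing to the initial states adds $O_p(N^{-1/2})$, which proves the claim.

**Step 2: two states driven by the same observations.** We define a law $\mathbb Q$. Draw the memberships, $F$, and independent standard Gaussian matrices $\Xi_0,\dots,\Xi_{J-1}\in\mathbb R^{s\times K}$. For $j=0,\dots,J-1$, set

$$a_j=b_j+\Xi_j/\sqrt N,\qquad \widetilde a_j=\widetilde b_j+\Xi_j/\sqrt N,\qquad L_j=(a_j^\top a_j+W_j/N)^{1/2},$$

where $W_j$ is an independent Wishart matrix with $d_j-s$ degrees of freedom. Update both states by (11), using $a_j$ for the first, $\widetilde a_j$ for the second, and the *same* $L_j$ for both. If $L_j^2\succ a_j^\top a_j$ fails, reset the first state to $(0,0)$ instead. Treat the second state likewise, with $\widetilde a_j$. Finally, draw $Y$ from $\mathsf E_{d_J,d_{J+1}}(b_J,D_J)$.

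Define $\widetilde{\mathbb Q}$ in the same way, except that $L_j$ is generated from $\widetilde a_j$ and $Y$ from $(\widetilde b_J,\widetilde D_J)$.

We regard both as laws of $(\mathcal X,Y)$, where $\mathcal X$ consists of the memberships, $F$, the $\Xi_j$ and the $L_j$. All states are the same functions of $\mathcal X$ under both laws. The state that generates the $L_j$ is almost surely never reset. By $J$ applications of Lemma 3, a single Markov kernel maps $\mathbb Q$ to $\mathbb P_{M,B}$ and $\widetilde{\mathbb Q}$ to $\mathbb P_{\widetilde M,\widetilde B}$. By symmetry, it suffices to show that $\mathbb Q$ is contiguous to $\widetilde{\mathbb Q}$.

**Step 3: contraction.** Let $G_j,\widetilde G_j$ be the generating functions of the states at step $j$, and let $\Delta_j=\|G_j-\widetilde G_j\|_*$. Regard $W_j=N(L_j^2-a_j^\top a_j)$ as a function of $\mathcal X$. Let $\Omega_t$ be the event that

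$$\|b_0\|,\|\widetilde b_0\|\le t,\qquad\|D_0\|,\|\widetilde D_0\|\le\bar\theta,\qquad\Delta_0\le t/\sqrt N,$$

and that, for all $j<J$,

$$\|\Xi_j\|_F\le t(j+1),\qquad\|W_j-(d_j-s)I\|_F\le t(j+1)\sqrt N.$$

Step 1 and Chebyshev's inequality give $\lim_{t\to\infty}\liminf_N\mathbb Q(\Omega_t)=1$. Fix $t$ and work on $\Omega_t$ with $N$ large. Constants may now depend on $t$, but not on $j$.

Since $J=O(\log N)$, we have $L_j^2\succeq W_j/N\succeq\nu_jI$. Also $0\preceq D_{j+1}\preceq D_j$. Hence

$$\|b_{j+1}\|\le\sqrt{\zeta/\nu_j}\,\{\|b_j\|+t(j+1)/\sqrt N\}.$$

The same holds for $\widetilde b_j$, whether or not a reset occurs. By (12),

$$\|b_j\|+\|\widetilde b_j\|\le C\gamma_j,\qquad\text{where }\ \gamma_j=q^j+\frac{j+1}{\sqrt N}\ \text{ and }\ \sum_{j\le J}(j+1)^2\gamma_j\le C. \tag{13}$$

Suppose that no reset occurs at step $j$. Let $E_j(z)=b_{j+1}^\top(I-zD_j)^{-1}b_{j+1}$, and define $\widetilde E_j$ likewise. By (11) and (13), uniformly on the circle,

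$$E_j(z)=L_j^{-1}a_j^\top D_j(I-zD_j)^{-1}a_jL_j^{-1}=L_j^{-1}\,\frac{G_j(z)-G_j(0)}z\,L_j^{-1}+O\Big(\frac{(j+1)\gamma_j}{\sqrt N}\Big).$$

The same formula holds for $\widetilde E_j$, with the same $L_j$. The linear map $G\mapsto\{G-G(0)\}/z$ has norm at most $\zeta$ for $\|\cdot\|_*$. Therefore

$$\|E_j-\widetilde E_j\|_*\le\frac\zeta{\nu_j}\Delta_j+\frac{C(j+1)\gamma_j}{\sqrt N}.$$

Since $D_j-D_{j+1}=b_{j+1}b_{j+1}^\top$, the resolvent identity gives

$$G_{j+1}=(I-zG_{j+1})E_j=E_j(I-zG_{j+1}),$$

and likewise with tildes. Consequently,

$$G_{j+1}-\widetilde G_{j+1}=(I-zG_{j+1})(E_j-\widetilde E_j)(I-z\widetilde G_{j+1}).$$

On the circle, the outer factors have norm at most $1+C\gamma_{j+1}^2$. Thus

$$\Delta_{j+1}\le(1+C\gamma_{j+1}^2)\Big\{\frac\zeta{\nu_j}\Delta_j+\frac{C(j+1)\gamma_j}{\sqrt N}\Big\}.$$

The product of the prefactors is bounded, by (13). If no reset occurs before step $j$, iteration and (12) give

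$$\Delta_j\le\frac C{\sqrt N}\Big\{q^{2j}+\sum_{i<j}q^{2(j-i)}(i+1)\gamma_i\Big\}\le\frac{C(j+1)\gamma_j}{\sqrt N}.$$

Put $\Gamma_j=N(a_j^\top a_j-\widetilde a_j^\top\widetilde a_j)$. Since $G_j(0)=b_j^\top b_j$,

$$\|\Gamma_j\|_F\le N\Delta_j+2\sqrt N\|\Xi_j\|_F(\|b_j\|+\|\widetilde b_j\|)\le C\sqrt N(j+1)\gamma_j. \tag{14}$$

This is $O(\sqrt N)$, so $N(L_j^2-\widetilde a_j^\top\widetilde a_j)=W_j+\Gamma_j\succ0$. Hence no reset occurs at step $j$ either. By induction, (14) holds for all $j<J$.

**Step 4: the likelihood ratio.** The Wishart density at step $j$ is

$$\varphi_j(W)\propto(\det W)^{(d_j-s-K-1)/2}e^{-\operatorname{tr}W/2}.$$

On $\Omega_t$, the ratio of the densities of $\mathcal X$ under $\widetilde{\mathbb Q}$ and $\mathbb Q$ is

$$\prod_{j<J}\frac{\varphi_j(W_j+\Gamma_j)}{\varphi_j(W_j)}.$$

The gradient of $\log\varphi_j$ is $\{(d_j-s-K-1)W^{-1}-I\}/2$. On the segment from $W_j$ to $W_j+\Gamma_j$, its norm is at most $C(j+1)/\sqrt N$. By (13) and (14), the logarithm of the product is bounded in absolute value by $C\sum_{j<J}(j+1)^2\gamma_j\le C_t$.

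It remains to include $Y$. On $\Omega_t$, both final states satisfy the conditions of Lemma 4, because $\gamma_J=O(\log N/\sqrt N)$. That lemma holds for every sequence of such states, so it holds uniformly in the following sense. For each $\varepsilon_1>0$ there is $\varepsilon_2>0$ such that, for large $N$, an event of probability at most $\varepsilon_2$ under one such state has probability at most $\varepsilon_1$ under any other.

For any event $\mathcal A$, split according to whether $\widetilde{\mathbb Q}(\mathcal A\mid\mathcal X)$ exceeds $\varepsilon_2$. The density bound and Markov's inequality give

$$\mathbb Q(\mathcal A)\le\mathbb Q(\Omega_t^c)+\varepsilon_1+e^{C_t}\,\widetilde{\mathbb Q}(\mathcal A)/\varepsilon_2 .$$

If $\widetilde{\mathbb Q}(\mathcal A)\to0$, let $N\to\infty$, and then let $t\to\infty$ and $\varepsilon_1\to0$. This gives $\mathbb Q(\mathcal A)\to0$. □

*Proof of Theorem 3.* Write $B=B_++B_-$, where $B_-=AA^\top$ and $A=U_-\Theta_-^{1/2}$. We construct $\widetilde B=B_++\widetilde B_-$ such that $\widetilde B_-U_+=0$, $\|\widetilde B_-\|\le\sqrt y-\epsilon/2$ for large $N$, and

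$$M^\top(\widetilde B_-^k-B_-^k)M=O(N^{-1/2}),\qquad1\le k\le2R. \tag{15}$$

These properties imply mutual contiguity. Indeed, Theorem 2 applies to the two models projected on the orthogonal complement of $U_+$, which share the intercept matrix $(I-U_+U_+^\top)M$. Given the memberships, the coordinates $U_+^\top x_i$ are independent of these projections and have the same law in both models. Appending them and applying a Haar rotation is a common Markov kernel. It produces $\mathbb P_{M,B}$ and $\mathbb P_{M,\widetilde B}$.

Let $w$ attain the minimum in (5). By Cayley–Hamilton,

$$\|M^\top A\Theta_-^jw\|\le C\sqrt\eta,\qquad0\le j\le2R. \tag{16}$$

For (a), take $v=Aw$ and $\widetilde B_-=B_--vv^\top=A(I-ww^\top)A^\top$. Its nonzero eigenvalues are those of $\Theta_-$ compressed to $w^\perp$. There are $r_--1$ of them, and they interlace the weak strengths.

Expand $M^\top\{(B_--vv^\top)^k-B_-^k\}M$. Every term begins with a factor $M^\top B_-^iv$ and ends with a factor $v^\top B_-^jM$, with a bounded scalar between them. Since $B_-^jv=A\Theta_-^jw$, (16) makes each term $O(\eta)=O(N^{-1/2})$. This proves (15). The statement about $\check r$ follows by applying contiguity to the event $\{\check r\ge r\}$.

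For (b), put $h=1/(\sqrt N\eta)\to0$. Choose a unit vector $e$ orthogonal to the columns of $U$ and $M$. Let $\widetilde A=A+\sqrt h\,ew^\top$ and $\widetilde B_-=\widetilde A\widetilde A^\top$. Then

$$M^\top\widetilde A=M^\top A,\qquad\widetilde A^\top\widetilde A=\Theta_-+hww^\top.$$

So the rank is unchanged, the trace increases by $h$, and the norm increases by at most $h$. Moreover,

$$M^\top\widetilde B_-^kM=M^\top A(\Theta_-+hww^\top)^{k-1}A^\top M.$$

Expanding and using (16) at both ends shows that this differs from $M^\top B_-^kM$ by $O(h\eta)=O(N^{-1/2})$, which is (15). Using (16) at the left end only gives

$$M^\top A\{(\Theta_-+hww^\top)^j-\Theta_-^j\}=O(h\sqrt\eta),\qquad j<R.$$

Hence the square roots of the two visibilities differ by $O(h\sqrt\eta)$.

Finally, suppose that an estimator had error $o_p(h)$ under both laws. By contiguity, the sum of its components would be within $o_p(h)$ of both $\operatorname{tr}B$ and $\operatorname{tr}B+h$ under one law, which is impossible. □

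*Proof of Proposition 1.* For (a), the Vandermonde matrix $(\theta_a^{j+1/2})$, with $0\le j<R$ and $a$ weak, is fixed and has full column rank. Hence

$$\sum_{j<R}\Big\|\sum_a\theta_a^{j+1/2}w_aM^\top u_a\Big\|^2\asymp\sum_aw_a^2\|M^\top u_a\|^2.$$

Minimizing over unit $w$ gives the claim.

For (b), the same Vandermonde argument with $\Lambda$ shows that $\ell\le r_-\le R$. We have $\|\Theta_-^{1/2}w\|^2\asymp(\theta_0+\tau)\|w\|^2$. The families $(\Theta_-^j)_{j<R}$ and $(\tau^j\Lambda^j)_{j<R}$ are related by a fixed invertible triangular matrix. Therefore

$$\eta\asymp\rho^2(\theta_0+\tau)\min_{\|v\|=1}\sum_{j<R}\tau^{2j}\|\Psi^\top\Lambda^jv\|^2 .$$

The terms with $j<\ell$ bound the minimum below by $c\tau^{2\ell-2}$. By minimality of $\ell$, some unit $v$ makes all terms with $j\le\ell-2$ vanish. This gives the matching upper bound.

The rows of $\Psi$ lie in a space of dimension $K-1$, so $\ell\ge\ell_0:=\lceil r_-/(K-1)\rceil$. To attain $\ell_0$, divide the rows into at most $K-1$ groups of size at most $\ell_0$. Set every row in the $k$th group equal to the $k$th vector of a basis of that space. The Vandermonde argument within each group shows that $(\Psi,\dots,\Lambda^{\ell_0-1}\Psi)$ has rank $r_-$. Thus some maximal minor is a nonzero polynomial in $\Psi$, and it vanishes only on a null set. □
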